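# Noise or roughness? A cube-root law for the fractal index near its lower boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement noise makes a process look rougher than it is. We ask how many observations are needed to tell noise from roughness when the process is itself very rough. For a fractional Brownian motion with unknown Hurst index $H\le 1/2$, and white noise making up a share $\rho$ of the variance of an increment, this is possible if and only if $D=nH^3\rho^2(1-\rho)^{1/(1+2H)}$ is large. As $H\to0$, the best attainable power at level $\zeta$ is $\Phi(2\pi\sqrt{D/3}-z_\zeta)$, and we give an adaptive test attaining it. Tests based on a fixed number of variogram lags need of order $H^{-4}$ observations, rather than $H^{-3}$. When $\rho$ is bounded away from one, the minimax rate for estimating $H\in(0,1/2]$ is $n^{-1/3}$, although the rate is $n^{-1/2}$ at every fixed parameter value. Finally, we show that the variance-optimal bandwidth of the log-variogram regression is asymptotic to $3\sqrt6/(4\pi H)$.

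## 1 Introduction

Empirical estimates of the fractal index $\alpha$ are often close to the lower boundary $-1/2$. In terms of $H=\alpha+1/2$, Gatheral et al. (2018) find $H\approx0.1$ for the volatility of equity indices, Mouti (2026) reports medians from $0.05$ to $0.20$ across asset classes, and Wu et al. (2022) find values near $0.01$ for single stocks. Such series are measured with error, and error lowers the estimate.

Bennedsen (2016) proposed a test for noise which compares a log-variogram regression with a noise-robust version of it. In his simulations with $1600$ observations, the power is about $90\%$ at $H=0.3$ but only about $10\%$ at $H=0.1$. He remarks that many observations seem to be needed near the boundary. This paper determines how many, and whether another test could do better.

Existing theory does not reveal the difficulty. Under noise of fixed variance, the optimal rate for estimating $H$ is $n^{-1/(4H+2)}$ (Gloter and Hoffmann, 2007; Szymanski, 2022; see Chong et al., 2022, for volatility models). This rate *improves* as $H$ decreases. The most precise results we know are those of Szymanski and Takabatake (2023), who prove local asymptotic normality and construct efficient estimators. The integrals behind our constant are the formal limits at $H=0$ of those in their Fisher information. These results all keep $H$ away from zero. The limit $H\to0$ has been studied probabilistically by Neuman and Rosenbaum (2018), and Zarhali et al. (2026) test $H=0$ in a log-volatility model. Neither paper treats the separation of noise from roughness.

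Our main contribution is a solution of this testing problem that is uniform down to the boundary. One number decides, for every sample size, index and noise level, whether noise can be detected. As $H\to0$ it also gives the exact power envelope. Tests with a fixed number of lags lose a factor $1/H$ in sample size.

The second contribution concerns estimation. The least favourable index is of order $n^{-1/3}$, and the mere possibility of noise slows the uniform rate from $n^{-1/2}$ to $n^{-1/3}$.

The third contribution concerns the bandwidth $m$ of the usual regression. Davies and Hall (1999) favour $m=2$. Bennedsen (2016) finds larger values better for rough processes and leaves the optimal choice open. We solve this problem, for the asymptotic variance, in the limit $H\to0$.

Section 2 gives the setup and Section 3 the results. Section 4 illustrates them numerically and Section 5 concludes. Proofs are in the appendix.

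## 2 Setup

We observe
$$Z_i=\mu+\sigma B^H_{i/n}+u_i,\qquad i=1,\dots,n,$$
where $B^H$ is a fractional Brownian motion (fBm) with $H\in(0,1/2]$, and the $u_i$ are iid $N(0,\sigma_u^2)$, independent of $B^H$. All parameters are unknown. To eliminate $\mu$, tests and estimators are taken to be functions of the increments.

The variogram can be written as
$$\gamma(k):=\mathbb E(Z_{i+k}-Z_i)^2=2v\left[(1-\rho)k^{2H}+\rho\right],\quad k\ge1,\qquad \rho=\frac{2\sigma_u^2}{\sigma^2n^{-2H}+2\sigma_u^2}\in[0,1).$$
Let $P_{v,H,\rho}$ be the law of the increments. The parameters may depend on $n$. We test $\rho=0$ against $\rho>0$, and define
$$h:=H(1-\rho)^{1/(1+2H)},\qquad D:=n\rho^2H^2h. \tag{2.1}$$

The empirical variogram is $\hat\gamma(k)=(n-k)^{-1}\sum_{i=1}^{n-k}(Z_{i+k}-Z_i)^2$. For long lags we use a version with smaller edge effects. Extend the data by $Z_{1-i}=Z_i$ and $Z_{i+2n}=Z_i$, and put
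$$\tilde\gamma(k):=\frac1{2n}\sum_{i=1}^{2n}(Z_{i+k}-Z_i)^2=\frac2n\sum_{j=1}^{n-1}(1-\cos k\lambda_j)Y_j^2. \tag{2.2}$$
Here $\lambda_j=\pi j/n$ and $Y_j=\langle Z,e_j\rangle$, with $e_j(i)=\sqrt{2/n}\cos(\lambda_j(i-\frac12))$. The vector $Y=(Y_1,\dots,Y_{n-1})$ is in one-to-one correspondence with the increments.

Finally, for $t\in(0,1/2]$ let
$$a_t=2\Gamma(1+2t)\sin\pi t,\qquad \beta(t)=a_t^{1/(1+2t)},\qquad f_t(\lambda)=a_t\sum_{l\in\mathbb Z}|\lambda+2\pi l|^{-1-2t}.$$
Up to the factor $v/2\pi$, the spectral density of $Z$ is $f_{H,\rho}=\rho+(1-\rho)f_H$.

## 3 Inference near the boundary

### 3.1 When noise can be detected

The following test looks for convexity in the log-log variogram. Put
$$A_j(m)=\frac1m\sum_{k=1}^m\tilde\gamma(jk)\quad(j=1,2,4),\qquad T_m=A_1(m)A_4(m)-A_2(m)^2.$$
Given $\eta\in(0,1/4]$, let $\hat m$ be the smallest $m\in\{1,2,4,\dots\}$ such that $m\le\eta n$ and
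$$m\,(A_2(m)-A_1(m))\ge\tilde\gamma(1).$$
Set $\hat m=\infty$ if there is none. This selection of a scale is in the spirit of Gloter and Hoffmann (2007). We reject when
$$\hat m<\infty\quad\text{and}\quad\sqrt{n\hat m}\;T_{\hat m}>\tau\,\tilde\gamma(1)^2. \tag{3.1}$$

**Theorem 3.1.** *The following hold for all $n\ge2$, $v>0$, $H\in(0,1/2]$ and $\rho\in[0,1)$.*

*(i) There is $H'\in(0,H]$ with $\|P_{v,H,\rho}-P_{v,H',0}\|_{TV}\le CD^{1/4}$, where $C$ is an absolute constant.*

*(ii) For every $\varepsilon>0$ there are $\eta,\tau,C_\varepsilon$, depending only on $\varepsilon$, such that (3.1) has probability at most $\varepsilon$ when $\rho=0$, and at least $1-\varepsilon$ when $D\ge C_\varepsilon$.*

Since $D\le nH^3$, noise cannot be detected when $nH^3$ is small, *whatever its variance*.

The exponent has a simple explanation. For small $H$ we have $f_{H,\rho}(\lambda)\approx1+(2\pi h/\lambda)^{1+2H}$. The flat part is present even without noise, because of aliasing. A noise-free fBm with index close to $h$ matches both the flat part and the position of the bend. Only the low-frequency slope differs, by about $2\rho H$, and only of order $nh$ frequencies are available to measure it.

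### 3.2 The power envelope

Fix a sequence $\varepsilon_n\to0$ in $(0,1/4]$, and compute $\hat m$ with $\eta=\varepsilon_n$. Put
$$\hat v=\frac{\tilde\gamma(1)}2,\qquad \hat H=\frac12\log_2\frac{A_2(\hat m)}{A_1(\hat m)},\qquad\psi(x)=-\frac{\log x}{1+x}.$$
Define the following score statistic, of the type introduced by Neyman (1959):
$$\hat S=\Big(\frac{2\pi n\beta(\hat H)}3\Big)^{-1/2}\sum_{j=1}^{n-1}\psi\Big(\frac{\lambda_j}{\beta(\hat H)}\Big)\Big(\frac{Y_j^2}{\hat vf_{\hat H}(\lambda_j)}-1\Big).$$
With $\zeta\in(0,1)$ and $z_\zeta=\Phi^{-1}(1-\zeta)$, we reject when
$$1/\varepsilon_n\le\hat m<\infty,\qquad0<\hat H\le1/2,\qquad\hat S>z_\zeta. \tag{3.2}$$
A sequence of tests has *uniform level* $\zeta$ if the supremum of its rejection probabilities over all $P_{v,H,0}$ is at most $\zeta+o(1)$.

**Theorem 3.2.** *Consider alternatives with $H=H_n\to0$ and $D\to D_\infty\in(0,\infty)$. Let $\Delta=2\pi\sqrt{D_\infty/3}$.*

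*(i) Every sequence of tests of uniform level $\zeta$ has power at most $\Phi(\Delta-z_\zeta)+o(1)$.*

*(ii) The test (3.2) has uniform level $\zeta$. If $H_n=o(\varepsilon_n)$, its power tends to $\Phi(\Delta-z_\zeta)$.*

As $\varepsilon_n$ may decrease arbitrarily slowly, the bound in (i) is attained along every such sequence of alternatives. The next result shows that the number of lags must grow for this to happen.

**Proposition 3.1.** *Fix $M$. If $H\to0$ and $nH^4\rho^2(1-\rho)^2\to0$, then the total variation distance between the laws of $(\hat\gamma(k))_{k\le M}$ under $P_{v,H,\rho}$ and $P_{v,(1-\rho)H,0}$ tends to zero.*

*Remark 3.1.* This covers the test of Bennedsen (2016) with $p=2$ and fixed tuning parameters, when its heteroskedasticity factor is set to the Gaussian value one. For fixed $\rho\in(0,1)$ and $n^{-1/3}\ll H\ll n^{-1/4}$, tests of this kind have no power beyond their size. In the same range, both error probabilities of (3.1) can be made arbitrarily small.

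### 3.3 Estimating the index

Compute $\hat m$ with $\eta=n^{-2/3}$, $n\ge8$, and set
$$\hat H^*=\frac12\log_2\frac{A_4(\hat m)-A_2(\hat m)}{A_2(\hat m)-A_1(\hat m)},$$
with $\hat H^*=0$ if this is undefined. As in Bennedsen (2016), differencing the variogram removes the noise.

**Theorem 3.3.** *Fix $\bar\rho\in(0,1)$, and take suprema over $v>0$, $H\in(0,1/2]$, $\rho\in[0,\bar\rho]$. There is $c>0$ such that, for every $n$ and every estimator $\check H$,*
$$\sup P_{v,H,\rho}\big(|\check H-H|\ge cn^{-1/3}\big)\ge1/4.$$
*Conversely,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup P_{v,H,\rho}\big(|\hat H^*-H|>Kn^{-1/3}\big)=0.$$
*For fixed $(H,\rho)$ we have $\hat H^*-H=O_P(n^{-1/2})$.*

If noise is known to be absent, Lemma A.5 shows that $\frac12\log_2(\tilde\gamma(2)/\tilde\gamma(1))$ has rate $n^{-1/2}$ uniformly in $H$.

### 3.4 The bandwidth of the log-variogram regression

Now let $\rho=0$. The usual estimator of $H$ is half the OLS slope of $\log\hat\gamma(k)$ on $\log k$, $k=1,\dots,m$. Let $\sigma_m^2(H)$ be its asymptotic variance for fixed $m$ and $H$. By Theorem 3.1 of Bennedsen (2016), this variance is the same for all Gaussian processes in his semiparametric class.

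**Theorem 3.4.** *If $H\to0$ and $mH\to\theta\in(0,\infty)$, then*
$$\frac{\sigma_m^2(H)}H\to\frac1{4\theta}+\frac{\pi^2}8-\frac12+\frac{2\pi^2\theta}{27}.$$
*The limit is infinite if $mH\to0$ or $mH\to\infty$. Consequently, a variance-minimizing bandwidth $m^*$ satisfies*
$$Hm^*\to\frac{3\sqrt6}{4\pi}\approx0.585,\qquad\frac{\sigma^2_{m^*}(H)}H\to\frac{\pi\sqrt6}9+\frac{\pi^2}8-\frac12\approx1.589.$$

## 4 Numerical illustration

Table 4 of Bennedsen (2016) uses $\sigma_u^2=0.05$. With $\sigma=1$ and $n=1600$, this gives $D\approx8.5$ at $H=0.3$, but $D\approx0.11$ at $H=0.1$. The collapse in power that he observes thus accompanies an almost eighty-fold drop in $D$.

For small $H$, the share of noise that is easiest to detect is $\rho\approx2/3$, where $\rho^2(1-\rho)=4/27$. Even then, Theorem 3.2 shows that $80\%$ power at the $5\%$ level requires $n\approx3.2H^{-3}$. Taken at face value, this is about $25{,}000$ observations at $H=0.05$, or a century of daily data. These last figures are first-order approximations, and we have not bounded their error at a given $H$.

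## 5 Conclusion and open problems

Separating noise from roughness takes at least of order $H^{-3}$ observations, and this order is attained by using of order $1/h$ lags. Our impossibility results apply to every model class containing fBm with Gaussian noise. Our tests and the estimator $\hat H^*$ are proved valid only for that model. Extending them to stochastic volatility, or to a slowly varying factor in the variogram, remains open. So does the optimal bandwidth at a fixed value of $H$.

## Appendix A. Proofs

All procedures are scale invariant, so we take $v=1$. Constants in $\lesssim$ and $\asymp$ are absolute, apart from dependence on a constant $K$ where one has been fixed. Sums over $j$ run from $1$ to $n-1$.

### A.1 The spectrum and the cosine transform

Put $b=(1-\rho)^{1/(1+2H)}\beta(H)$.

**Lemma A.1.** *The function $\beta$ extends to a $C^1$ function on $[0,1/2]$, with $\beta(0)=0$, $\beta'(0)=2\pi$ and $\beta'>0$. In particular $b\asymp h$, and $b/h\to2\pi$ as $H\to0$. There is a smooth function $G_t(\lambda)$ on $[0,1/2]\times[0,\pi]$ such that*
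$$f_{H,\rho}(\lambda)=1+(b/\lambda)^{1+2H}+b^{1+2H}G_H(\lambda)\asymp1+(b/\lambda)^{1+2H}. \tag{A.1}$$

*Proof.* As $t\to0$ we have $\beta(t)\sim2\pi t$ and $\beta'/\beta\sim1/t$. The function $(1+2t)^2\beta'/\beta=(1+2t)(\log a_t)'-2\log a_t$ has derivative
$$(1+2t)\big[4(\log\Gamma)''(1+2t)-\pi^2/\sin^2\pi t\big].$$
This is negative, since $(\log\Gamma)''\le\pi^2/6$ on $[1,2]$. At $t=1/2$ the function equals $4\Gamma'(2)-2\log2>0$. Hence $\beta'>0$.

Let $G_t(\lambda)=\sum_{l\ne0}|\lambda+2\pi l|^{-1-2t}-1/a_t$. Both terms have a simple pole at $t=0$ with residue $1/2\pi$, so $G$ is smooth. This gives the identity in (A.1). The estimate follows from $a_t\sum_{l\neq0}|\lambda+2\pi l|^{-1-2t}\asymp1$. ∎

The cosine transform exactly diagonalizes Brownian motion plus white noise (Davies, 2001), and approximate diagonalization in noisy fractional models is used by Sabel and Schmidt-Hieber (2014). We need a version that is uniform in $H$. We obtain it by writing fBm as a mixture of Ornstein–Uhlenbeck processes (cf. Carmona and Coutin, 1998).

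**Lemma A.2.** *Let $F=\operatorname{diag}(f_{H,\rho}(\lambda_j))$. Then*
$$\operatorname{Cov}(Y)=F^{1/2}(I-E)F^{1/2},\qquad0\le E\le I/2,\qquad E_{jj}\le1/j.$$
*For $H<1/2$,*
$$\operatorname{Cov}(Y)=F-\int_0^\infty R_s\,\nu(s)\,ds,\qquad\nu(s)=\frac{\cos\pi H}\pi\Big(\frac bs\Big)^{1+2H}, \tag{A.2}$$
*where $R_s\ge0$ does not depend on $(H,\rho)$, and $(R_s)_{jj}\lesssim n^{-1}s^2/(s^2+\lambda_j^2)^2$.*

*Proof.* By continuity we may assume $H<1/2$. Let $r=e^{-s}$ and
$$P_s(\lambda)=\sum_{k\in\mathbb Z}r^{|k|}e^{ik\lambda}=\sum_{l\in\mathbb Z}\frac{2s}{s^2+(\lambda+2\pi l)^2}=\frac{\sinh(s/2)\cosh(s/2)}{\sinh^2(s/2)+\sin^2(\lambda/2)}.$$
Since $a_H\cos(\pi H)/\pi=2H/\Gamma(1-2H)$, we have
$$\int(1-r^k)\nu\,ds=(1-\rho)k^{2H},\qquad\int P_s\,\nu\,ds=(1-\rho)f_H.$$
The $e_j$ are orthonormal and orthogonal to constants. Hence $\operatorname{Cov}(Y)=\rho I+\int\Sigma_s\nu\,ds$, where $(\Sigma_s)_{jl}=e_j^T(r^{|i-i'|})_{i,i'}e_l$.

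The $n\times n$ matrix with entries $\sum_{l\in\mathbb Z}(r^{|i-i'+2nl|}+r^{|i+i'-1+2nl|})$ has eigenvectors $e_j$ and eigenvalues $P_s(\lambda_j)$. Summing geometric series shows that it exceeds $(r^{|i-i'|})$ by
$$\frac{(p+q)(p+q)^T}{2(1-r^n)}+\frac{(p-q)(p-q)^T}{2(1+r^n)},\qquad p_i=r^{i-1/2},\quad q_i=r^{n-i+1/2}.$$
Moreover,
$$\langle p,e_j\rangle=(-1)^j\langle q,e_j\rangle=\sqrt{\tfrac2n}\,\big(1-(-1)^jr^n\big)\frac{\cos(\lambda_j/2)P_s(\lambda_j)}{2\cosh(s/2)}.$$
Thus $\Sigma_s=\operatorname{diag}(P_s(\lambda_j))-R_s$, where $R_s\ge0$ has one rank-one block for even $j$ and one for odd $j$, and
$$(R_s)_{jj}=\big(1-(-1)^jr^n\big)\frac{\cos^2(\lambda_j/2)P_s(\lambda_j)^2}{n\cosh^2(s/2)}.$$
This proves (A.2) and the stated bound on $(R_s)_{jj}$. Since $P_s(\lambda)/\cosh(s/2)\le1/(2\sin(\lambda/2))$, it also gives
$$(R_s)_{jj}/P_s(\lambda_j)\le n^{-1}\cot(\lambda_j/2)\le1/j.$$

The sum of $P_s(\pi j/n)$ over the residues $j$ modulo $2n$ with $(-1)^j=\pm1$ equals $n(1\pm r^n)/(1\mp r^n)$. By symmetry, the sum of $(R_s)_{jj}/P_s(\lambda_j)$ over odd $j$ is therefore at most $(1-r^n)/2$. Over even $j$, where $j=0$ is absent, it is at most
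$$\frac12\Big[1+r^n-\frac{(1+r)(1-r^n)}{n(1-r)}\Big]\le\frac12.$$
Hence $R_s\le\frac12\operatorname{diag}(P_s(\lambda_j))$. Integrating these bounds against $\nu$ finishes the proof. ∎

**Lemma A.3.** *For $g\in\mathbb R^{n-1}$, let $Q=\sum g_j(Y_j^2/f_{H,\rho}(\lambda_j)-1)$. Then $\mathbb EQ^2\lesssim\sum g_j^2$. If $\sum g_j^2\to s^2$ and $\max|g_j|\to0$, then $\mathbb EQ\to0$, $Q\to N(0,2s^2)$ in law, and, in Frobenius norm,*
$$\big\|(I-E)^{\pm1/2}\operatorname{diag}(g)(I-E)^{\pm1/2}-\operatorname{diag}(g)\big\|_F\to0. \tag{A.3}$$

*Proof.* We have $|\mathbb EQ|\le\sum|g_j|/j$ and $\operatorname{Var}Q=2\|(I-E)^{1/2}\operatorname{diag}(g)(I-E)^{1/2}\|_F^2\le2\sum g_j^2$. This gives the first claim.

Since $((I-E)^{\pm1/2}-I)^2\le E$, the square of the norm in (A.3) is $O(\sum g_j^2/j)$. Under the additional assumptions, both this sum and $\sum|g_j|/j$ tend to zero. Diagonalizing the quadratic form and applying Lindeberg's theorem gives the limit law. ∎

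Write $N=nb$, $x_j=\lambda_j/b=\pi j/N$, and $L(x)=(1+|\log x|)/(1+x)$. Since $L^2$ has a decreasing integrable majorant, $\sum L(x_j)^2\lesssim N$.

We also use the following form of dominated convergence. Suppose $b\to0$, $N\to\infty$ and $|y_j|\lesssim L(x_j)^2$. Suppose $y$ is continuous and $y_j-y(x_j)\to0$ uniformly for $x_j$ in compact subsets of $(0,\infty)$. Then
$$\frac\pi N\sum y_j\to\int_0^\infty y(x)\,dx. \tag{A.4}$$
The logarithm of a variable with density $(1+x)^{-2}$ is standard logistic, so
$$\int_0^\infty\frac{\psi(x)}{1+x}\,dx=0,\qquad\int_0^\infty\psi(x)^2\,dx=\frac{\pi^2}3. \tag{A.5}$$

### A.2 The lower bounds

Define $H'\in(0,H]$ by $\beta(H')=b$, and let $\delta=H-H'$. The difference $\beta(H)-\beta(H')$ lies between $\rho\beta(H)/(1+2H)$ and $\rho\beta(H)$. By Lemma A.1,
$$\delta\asymp\rho H,\qquad\delta^2N\asymp D,\qquad\text{and}\quad\delta^2N\sim2\pi D\ \text{ as }H\to0. \tag{A.6}$$
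Let $\Sigma_0$ and $\Sigma_1$ be the covariances of $Y$ under $(H',0)$ and $(H,\rho)$. Let $\omega_i$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$, and put $g_j=f_{H,\rho}(\lambda_j)/f_{H'}(\lambda_j)-1$.

**Lemma A.4.** *If $D\le K$, then $\sum\omega_i^2\lesssim D^{1/2}$. Under the assumptions of Theorem 3.2,*
$$\sum(g_j-2\delta\psi(x_j))^2\to0,\quad\max|g_j|\to0,\quad\sum\omega_i^2\to2\Delta^2,\quad\max|\omega_i|\to0.$$

*Proof.* Again we may assume $H<1/2$. The two models have the same $b$. For $t\in[H',H]$, (A.6) gives
$$x_j^{-2(t-H')}\le\max(1,N)^{2\delta}\le e^{2\delta\sqrt N}\lesssim1.$$
Together with (A.1), this yields
$$x_j^{-1-2t}/f_{H'}(\lambda_j)\lesssim1/(1+x_j). \tag{A.7}$$
Differentiating (A.1) in the index, with $b$ fixed, we get
$$g_j=\frac{-2\log x_j}{f_{H'}(\lambda_j)}\int_{H'}^Hx_j^{-1-2t}\,dt+O\big(\delta b(1+|\log b|)\big). \tag{A.8}$$
The first term is $O(\delta L(x_j))$. The squares of the remainders sum to $O(Db(1+|\log b|)^2)$. Thus $\sum g_j^2\lesssim D$.

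Let $F_0,E_0$ be the matrices of Lemma A.2 for $(H',0)$, and write
$$F_0^{-1/2}(\Sigma_1-\Sigma_0)F_0^{-1/2}=\operatorname{diag}(g)-R.$$
Differentiate $\nu$ in (A.2) in the same way. The Frobenius norm of a positive semidefinite matrix is at most its trace, so
$$\|R\|_F\lesssim\sum_j\frac1{nf_{H'}(\lambda_j)}\int_{H'}^H\!\int_0^\infty\frac{s^2(1+|\log(s/b)|)}{(s^2+\lambda_j^2)^2}\Big(\frac bs\Big)^{1+2t}ds\,dt.$$
Substitute $s=\lambda_jy$, and use (A.7) and $L(x)\lesssim x^{-1/4}$. This gives
$$\|R\|_F\lesssim\delta\sum_jL(x_j)/j\lesssim\delta N^{1/4}\lesssim\delta^{1/2}D^{1/4}.$$
The $\omega_i$ are the eigenvalues of $(I-E_0)^{-1/2}(\operatorname{diag}(g)-R)(I-E_0)^{-1/2}$, so the first claim follows.

Under the assumptions of Theorem 3.2 we have $b\to0$, $\delta\to0$ and $N\to\infty$. The first term of (A.8) is $2\delta(\psi(x_j)+o(1))$ for $x_j$ in compact sets. By (A.4)–(A.6),
$$\sum(g_j-2\delta\psi(x_j))^2\to0,\qquad4\delta^2\sum\psi(x_j)^2\sim\frac{4\pi}3\delta^2N\to2\Delta^2. \tag{A.9}$$
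Also $\max|g_j|\lesssim\delta\log N\to0$ and $\|R\|_F\to0$. Now apply (A.3). ∎

*Proof of Theorem 3.1(i).* It suffices to treat small $D$. Then $\max|\omega_i|\le1/2$, and the Kullback–Leibler divergence is $\frac12\sum(\omega_i-\log(1+\omega_i))\lesssim D^{1/2}$. Apply Pinsker's inequality. ∎

*Proof of Theorem 3.2(i).* Under $(H',0)$, the log-likelihood ratio has the law of
$$\frac12\sum_i\Big(\frac{\omega_i}{1+\omega_i}\xi_i^2-\log(1+\omega_i)\Big),$$
with iid standard normal $\xi_i$. By Lemma A.4, this converges to $N(-\Delta^2/2,\Delta^2)$. By Le Cam's lemmas, the two sequences of laws are contiguous, and the limit under the alternative is $N(\Delta^2/2,\Delta^2)$. The Neyman–Pearson lemma gives the bound. ∎

### A.3 The variogram procedures

**Lemma A.5.** *Let $M\le n$ and $Mh\le K$. Then $\gamma(k)\asymp1$ for $1\le k\le M$, and for all real $c_1,\dots,c_M$,*
$$\mathbb E\Big(\sum_kc_k(\tilde\gamma(k)-\gamma(k))\Big)^2\lesssim\frac1n\Big[\Big(\sum_kc_k\Big)^2+\sum_kc_k^2\Big].$$

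*Proof.* Since $H^{2H}\asymp1$, we have $(1-\rho)k^{2H}\lesssim(kh)^{2H}$ and $(1-\rho)H\asymp h^{1+2H}$. The first relation gives $\gamma(k)\asymp1$.

Counting the pairs in (2.2) that straddle an endpoint, with $\gamma(0)=0$, we find
$$\gamma(k)-\mathbb E\tilde\gamma(k)=\frac1n\sum_{i=1}^k\big[\gamma(k)-\gamma(|k+1-2i|)\big].$$
For $1\le d\le k$ we have $k^{2H}-d^{2H}\le2Hk^{2H}\log(k/d)$. The bias is therefore $O(n^{-1}(1+(kh)^{1+2H}))=O(1/n)$. Its contribution to the mean square is $O(Mn^{-2}\sum c_k^2)$.

Let $W(\lambda)=\sum c_k(1-\cos k\lambda)$. By (2.2), (A.1) and Lemma A.3, the variance is at most a constant times
$$n^{-2}\sum_jW(\lambda_j)^2\big(1+(h/\lambda_j)^{2+4H}\big).$$
Parseval's identity gives $\sum W(\lambda_j)^2\lesssim n[(\sum c_k)^2+\sum c_k^2]$. Further, $|W(\lambda)|\lesssim\|c\|_1\min(1,M^2\lambda^2)$, so
$$|W(\lambda)|(h/\lambda)^{1+2H}\lesssim\|c\|_1\min(1,(M\lambda)^{-1}).$$
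The squares of these bounds sum over $j$ to $O(\|c\|_1^2n/M)=O(n\sum c_k^2)$. ∎

Let $\bar A_j(m)$ be $A_j(m)$ with $\gamma$ in place of $\tilde\gamma$. Then $\bar A_j=2\rho+Q_mj^{2H}$, where $Q_m\asymp(1-\rho)m^{2H}$. Hence
$$m(\bar A_2-\bar A_1)\asymp(mh)^{1+2H}.$$
Choose absolute constants $c_0<1\le K_0$ such that the left side is at most $1$ for $mh<c_0$, and at least $3$ for $mh>K_0/2$. Call a dyadic $m\le n/4$ *good* if $c_0\le mh\le K_0$. The number of good values is bounded by an absolute constant.

**Lemma A.6.** *With probability $1-O(\eta)$, one of the following holds: $\hat m$ is good and $|\tilde\gamma(1)-2|<1/2$; or $\hat m=\infty$ and $\eta nh<K_0$.*

*Proof.* If $\eta n<1$, the second case holds. Otherwise, consider the event that $\tilde\gamma(1)$ is within $1/2$ of $2$, and $m(A_2-A_1)$ is within $1/2$ of $m(\bar A_2-\bar A_1)$ for all dyadic $m\le\min(\eta n,K_0/h)$. By Lemma A.5 and Chebyshev's inequality, it fails with probability $O(\sum_mm/n)=O(\eta)$.

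On this event, the rule does not stop at any $m<c_0/h$. It stops at the latest at the dyadic $m$ with $K_0/2<mh\le K_0$, provided this $m$ is at most $\eta n$. ∎

For good $m$, put $d_j=A_j(m)-\bar A_j(m)$. By the above and Lemma A.5, for $i\ne j$,
$$\bar A_j\asymp1,\quad|\bar A_i-\bar A_j|\asymp\frac1m,\quad\|d_j\|_{L^2}\lesssim\frac1{\sqrt n},\quad\|d_i-d_j\|_{L^2}\lesssim\frac1{\sqrt{nm}}. \tag{A.10}$$

*Proof of Theorem 3.1(ii).* For good $m$,
$$\bar T_m:=\bar A_1\bar A_4-\bar A_2^2=2\rho Q_m(2^{2H}-1)^2\asymp\rho H/m,$$
so $\sqrt{nm}\,\bar T_m\asymp\sqrt D$. Also
$$T_m-\bar T_m=\bar A_4(d_1-d_2)+\bar A_1(d_4-d_2)+(\bar A_1+\bar A_4-2\bar A_2)d_2+d_1d_4-d_2^2.$$
By (A.10), $\mathbb E|T_m-\bar T_m|\lesssim(nm)^{-1/2}$.

When $\rho=0$, Lemma A.6 and a union bound over good $m$ bound the rejection probability by $O(\eta+1/\tau)$. If $D$ exceeds both $K_0/\eta$ and a large multiple of $\tau^2$, then $\eta nh\ge K_0$, and the same argument bounds the acceptance probability by $O(\eta+1/\tau)$. Take $\eta$ small and $\tau$ large. ∎

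*Proof of Theorem 3.3.* Take $\rho=\bar\rho$ and $H=c_1n^{-1/3}$. Then $D\le c_1^3$. For small $c_1$, the total variation distance to $(H',0)$ is at most $1/2$, while $\delta\gtrsim\bar\rho c_1n^{-1/3}$ by (A.6). Under one of these two laws, any estimator errs by at least $\delta/2$ with probability at least $1/4$.

For the upper bound, use Lemma A.6. If $\hat m=\infty$, then $\hat H^*=0$ and $H\le h/(1-\bar\rho)\le K_0n^{-1/3}/(1-\bar\rho)$.

Otherwise $\hat m$ is one of boundedly many good values $m\le n^{1/3}$. For each of them, $(\bar A_4-\bar A_2)/(\bar A_2-\bar A_1)=2^{2H}$. By (A.10), numerator and denominator are estimated with relative $L^2$ error $O(\sqrt{m/n})=O(n^{-1/3})$.

For fixed $(H,\rho)$ we eventually have $\eta nh\ge K_0$, and the good values are bounded. This gives the last claim. ∎

*Proof of Proposition 3.1.* Consider either sequence of laws, and fix $c\in\mathbb R^M\setminus\{0\}$. Let $f$ be the corresponding spectral density and $W$ be as in Lemma A.5. Since $W(\lambda)=O(\lambda^2)$ and $b\to0$, (A.1) shows that $Wf\to W$ uniformly. Also $\sqrt n(\hat\gamma(k)-\tilde\gamma(k))\to0$ in $L^1$. Lemma A.3, with $g_j=2n^{-1/2}W(\lambda_j)f(\lambda_j)$, gives
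$$\sqrt n\sum_kc_k(\hat\gamma(k)-\gamma(k))\to N\Big(0,\frac8\pi\int_0^\pi W^2\Big).$$
Thus $\sqrt n(\hat\gamma(k)-\gamma(k))_{k\le M}$ has the same nondegenerate Gaussian limit under both laws. Its components belong to the second Wiener chaos.

Nourdin and Poly (2013) prove that a vector of multiple Wiener integrals of fixed orders, converging in law to a nondegenerate Gaussian vector, converges in total variation. It remains to compare the centrings. They differ by
$$2\sqrt n\big[(1-\rho)k^{2H}+\rho-k^{2(1-\rho)H}\big]=O\big(\sqrt n\,\rho(1-\rho)H^2\big)\to0.\qquad∎$$

### A.4 Proof of Theorem 3.2(ii)

*Step 1: expansion under the null.* Let $\rho=0$, $H\to0$ and $nH\to\infty$, so that $b=\beta(H)$ and $N\asymp nH$. On the event that $\hat m$ is good, (A.10) gives
$$A_2/A_1-2^{2H}=(d_2-2^{2H}d_1)/A_1=O_P(\sqrt{H/n}).$$
Hence $\hat H-H=O_P(HN^{-1/2})$ on this event. Also $\hat v-1=O_P(n^{-1/2})$.

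Fix $K$, and let $t$ range over $J=\{t:|t-H|\le KHN^{-1/2}\}$. Put
$$\psi_j(t)=\psi(\lambda_j/\beta(t)),\qquad\ell_j(t)=H\partial_t\log f_t(\lambda_j),\qquad U(t)=\sum\psi_j(t)\Big(\frac{Y_j^2}{f_t(\lambda_j)}-1\Big).$$
By Lemma A.1,
$$H\partial_tf_t(\lambda)=\big(Ha_t'/a_t-2H\log\lambda\big)(\beta(t)/\lambda)^{1+2t}+O(H).$$
Here $Ha_t'/a_t\to1$, $H|\log\lambda_j|\le H|\log x_j|+o(1)$, and $H\lesssim1/(1+x_j)$. It follows that, uniformly on $J$,
$$|\psi_j|+H|\psi_j'|+|\ell_j|\lesssim L(x_j).$$
Moreover, $\psi_j-\psi(x_j)\to0$ and $\ell_j-1/(1+x_j)\to0$, uniformly for $t\in J$ and $x_j$ in compact sets. Integrating the bound on $\ell_j$ shows that
$$r_j:=f_H(\lambda_j)/f_t(\lambda_j)=1+O(N^{-1/2}L(x_j)),$$
which is $1+o(1)$ uniformly in $j$.

Now write
$$HU'(t)=\sum(H\psi_j'-\psi_j\ell_j)r_j\Big(\frac{Y_j^2}{f_H(\lambda_j)}-1\Big)+\sum H\psi_j'(r_j-1)-\sum\psi_j\ell_jr_j.$$
The first sum is $O(\sqrt N)$ in $L^2$, by Lemma A.3. The second is $O(\sqrt N)$. The third is $o(N)$, by (A.4) and (A.5). Therefore
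$$\mathbb E\sup_{t\in J}|U(t)-U(H)|\le\int_J\mathbb E|U'(t)|\,dt=o(\sqrt N).$$

The sum defining $\hat S$ equals $\hat v^{-1}[U(\hat H)+(1-\hat v)\sum\psi_j(\hat H)]$. Since $\sum L(x_j)\lesssim N\log^2(1/H)$, the second term in brackets is $O_P(\sqrt{NH}\log^2(1/H))=o_P(\sqrt N)$. So, on the event that $\hat m$ is good,
$$\hat S=(2\pi N/3)^{-1/2}U(H)+o_P(1). \tag{A.11}$$
The leading term tends to $N(0,1)$, by Lemma A.3, (A.4) and (A.5).

*Step 2: uniform level.* Take any sequence of null indices $H_n$. Outside an event of probability $O(\varepsilon_n)$, rejection requires a good $\hat m\in[1/\varepsilon_n,n\varepsilon_n]$. This is possible only if
$$c_0/(n\varepsilon_n)\le H_n\le K_0\varepsilon_n.$$
Along the $n$ for which this holds, $H_n\to0$ and $nH_n\to\infty$, and Step 1 bounds the rejection probability by $\zeta+o(1)$. Along the remaining $n$, it tends to zero.

*Step 3: power.* The matched null index satisfies $H'\le H=o(\varepsilon_n)$ and $nH'\varepsilon_n\gtrsim D\varepsilon_n/H^2\to\infty$. Under $(H',0)$, Lemma A.6 and Step 1 show that, with probability tending to one, $\hat m$ is good and the first two conditions of (3.2) hold. They also give (A.11), with $H'$ in place of $H$. By contiguity, these statements remain true under $(H,\rho)$.

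With $g_j$ as in Lemma A.4,
$$U(H')=\sum\psi(x_j)(1+g_j)\Big(\frac{Y_j^2}{f_{H,\rho}(\lambda_j)}-1\Big)+\sum\psi(x_j)g_j.$$
Divide by $(2\pi N/3)^{1/2}\sim(2\sum\psi(x_j)^2)^{1/2}$. The first sum then tends to $N(0,1)$ by Lemma A.3, and the second tends to $\Delta$ by (A.9). ∎

### A.5 Proof of Theorem 3.4

Let $w_k$ be the OLS slope weights, so that $\sum w_k=0$. By Isserlis' formula and Parseval's identity,
$$n\operatorname{Cov}(\hat\gamma(k),\hat\gamma(l))\to\frac8\pi\int_0^\pi(1-\cos k\lambda)(1-\cos l\lambda)f_H(\lambda)^2\,d\lambda.$$
The delta method gives
$$\sigma_m^2(H)=\frac1{2\pi}\int_0^\pi V^2f_H^2\,d\lambda,\qquad V(\lambda)=\sum_{k=1}^mw_kk^{-2H}(1-\cos k\lambda).$$
As $m\to\infty$, we have $mw_{\lceil mt\rceil}\to w(t):=1+\log t$, with a majorant $C(1+|\log t|)$. Hence, as $m\to\infty$ and $H\to0$ in any manner,
$$V_m(y):=m^{2H}V(y/m)\to\mathcal W(y):=-\int_0^1w(t)\cos(ty)\,dt.$$

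*Extreme bandwidths.* If $mH\to0$, then $f_H\gtrsim1$ gives $\sigma_m^2\gtrsim\sum w_k^2k^{-4H}\gtrsim m^{-1-4H}$. If $mH\to\infty$, then $f_H\ge a_H\lambda^{-1-2H}$ and Fatou's lemma give $\liminf\sigma_m^2/(H^2m)>0$. In both cases $\sigma_m^2/H\to\infty$.

*The case $mH\to\theta$.* Here $m^{2H}\to1$. With $c_k=w_k(m/k)^{2H}$, we have $\sum c_k=O(H)$ and $m\sum c_k^2\to\int_0^1w^2=1$. Thus
$$\int_0^{\pi m}V_m^2=\pi m\Big[\Big(\sum c_k\Big)^2+\frac12\sum c_k^2\Big]\to\frac\pi2=\int_0^\infty\mathcal W^2.$$
Together with pointwise convergence, this gives $V_m1_{[0,\pi m]}\to\mathcal W$ in $L^2$.

By (A.1), $f_H(y/m)\to1+2\pi\theta/y$, boundedly on $[1,\pi m]$. On $(0,1]$, the product $V_m(y)f_H(y/m)$ is bounded, because $V_m(y)=O(y^2)$. Therefore
$$\frac{\sigma_m^2(H)}H\to\frac1{2\pi\theta}\int_0^\infty\mathcal W(y)^2\Big(1+\frac{2\pi\theta}y\Big)^2dy. \tag{A.12}$$

*The integrals.* Integration by parts gives $\mathcal W(y)/y=-\int_0^1t\log t\,\sin(ty)\,dt$. Hence
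$$\int_0^\infty\frac{\mathcal W^2}{y^2}\,dy=\frac\pi2\int_0^1t^2\log^2t\,dt=\frac\pi{27}.$$
For the remaining integral, use $\int_0^1w=0$ and
$$\int_0^\infty e^{-\epsilon y}\,\frac{1-\cos uy}y\,dy=\frac12\log(1+u^2/\epsilon^2),$$
and let $\epsilon\to0$. Substituting $s=rt$ on the region $s<t$ then gives
$$\int_0^\infty\frac{\mathcal W^2}y\,dy=-\frac12\int_0^1\!\!\int_0^1w(s)w(t)\log|t^2-s^2|\,ds\,dt=\frac14-\frac14\int_0^1(1+\log r)\log(1-r^2)\,dr=\frac{\pi^2}{16}-\frac14.$$
Inserting the three integrals in (A.12) gives the stated limit. Its unique minimizer is $\theta=3\sqrt6/(4\pi)$. The claims about $m^*$ follow by passing to subsequences along which $Hm^*$ converges in $[0,\infty]$. ∎
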